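# A short proof of the guarantees for approximate Newton-based statistical inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Kyrillidis, Liu and Caramanis estimate the error covariance of an $M$-estimator with two nested stochastic gradient loops. Their main theorem gives five non-asymptotic bounds for this procedure. We give a short, self-contained proof of all five, with the same rates and the same assumptions on the losses. The proof treats both loops as instances of one stochastic gradient recursion, so a single moment estimate serves for both. The theorem needs the finite-difference step to be small. We state this requirement in a corrected form, and show by counterexamples that each bound can fail without it. As a by-product, the covariance error caused by using only $L$ inner steps improves from $L^{-1/2}$ to $L^{-1}$.

## 1 Introduction

Confidence intervals for an $M$-estimator are computed from a sandwich matrix $H^{-1}GH^{-1}$, which is expensive to form in large problems. The algorithm of [LKLC18] estimates it from gradients alone. An outer loop draws a stochastic gradient. An inner loop approximately multiplies that gradient by the inverse Hessian, using stochastic gradient descent (SGD) and finite differences. The estimate is the empirical second moment of the resulting directions.

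The main guarantee is [LKLC18, Theorem 1]. Its proof runs four moment recursions, for the second and fourth moments of each loop, and carries a finite-difference remainder through each of them. It also estimates nested sums of matrix products and invokes matrix concentration.

This paper makes three contributions. Section 3 compares them with earlier work.

- **A short proof.** A finite difference of gradients is *exactly* a bounded random matrix applied to the direction. Hence the inner loop is slightly biased SGD on a quadratic. Up to a small error, its mean output is a positive definite matrix applied to its input. Hence the outer loop is slightly biased, preconditioned SGD. One lemma covers both loops, and summation by parts handles the inner average. The whole proof is Appendix A.1 together with Lemma 1.
- **The tuning conditions.** The printed theorem leaves its tuning constants unrestricted, and in that form it is false. The original proof takes them small, but its condition on the finite-difference step is insufficient. We give a sufficient one.
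- **A sharper covariance bound.** A few more lines give the rate $T^{-d_o/2}+L^{-1}$.

## 2 Unregularized $M$-estimation

Let $f_i:\mathbb R^p\to\mathbb R$ be the loss of the $i$th data point, let $f=\frac1n\sum_{i=1}^nf_i$, and let $\hat\theta$ minimize $f$. The goal is to compute $H^{-1}GH^{-1}$, where
$$H=\nabla^2f(\hat\theta),\qquad G=\frac1n\sum_{i=1}^n\nabla f_i(\hat\theta)\nabla f_i(\hat\theta)^\top .$$
We write $\|\cdot\|$ for the Euclidean norm and for the operator norm.

### 2.1 Statistical inference with approximate Newton steps

**Algorithm 1** [LKLC18]. Start from a point $\theta_0$. For $t=0,\dots,T$:

1. Draw a batch $I_o$ of $S_o$ uniform indices, with replacement, and set
$$g_t^0=-\frac{\rho_t}{S_o}\sum_{i\in I_o}\nabla f_i(\theta_t).\tag{1}$$
2. For $j=0,\dots,L-1$, choose $\delta_t^j>0$. Then draw a batch $I_i$ of $S_i$ uniform indices, without replacement, and set
$$g_t^{j+1}=g_t^j-\frac{\tau_j}{S_i}\sum_{k\in I_i}\frac{\nabla f_k(\theta_t+\delta_t^jg_t^j)-\nabla f_k(\theta_t)}{\delta_t^j}+\tau_jg_t^0.\tag{2}$$
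3. Record $\bar g_t=\frac1{L+1}\sum_{j=0}^Lg_t^j$, and set $\theta_{t+1}=\theta_t+g_t^L$.

All batches are independent. The step sizes are
$$\rho_t=\rho_0(t+1)^{-d_o},\qquad d_o\in(\tfrac12,1),\tag{3}$$
$$\tau_j=\tau_0(j+1)^{-d_i},\qquad d_i\in(\tfrac12,1).\tag{4}$$
In [LKLC18], the algorithm asks for $\delta_t^j=O(\rho_t^4\tau_j^4)$, and the theorem takes
$$\delta_t^j=\delta_0\rho_t^4\tau_j^4.\tag{5}$$

Write $H_t=\nabla^2f(\theta_t)$. The bounds below carry their original numbers.

**Theorem 1.** *Let each $f_i$ be convex and twice continuously differentiable, and assume:*

- *$f$ is $\alpha$-strongly convex;*
- *$\|\nabla^2f_i(\theta)\|\le\beta_i$ for all $\theta$;*
- *$\nabla^2f_i$ is $h_i$-Lipschitz.*

*Put $\beta=\max_i\beta_i$ and $h=\frac1n\sum_ih_i$. Run Algorithm 1 with any $\theta_0,\rho_0,S_o,S_i$, tuned as follows.*

- **(T1)** *Either $\tau_0\sup_\theta\|\nabla^2f(\theta)\|\le1$, or $L$ is at least a constant $L_0(\alpha,\beta,\tau_0,d_i)$.*
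- **(T2)** *For a constant $K$, we have $h\,\delta_t^j\|g_t^j\|\le K\rho_t\tau_j$ throughout the run. (Schedule (5) satisfies this when $\delta_0$ is small enough; see Corollary 1.)*

*Then the outer iterates satisfy, for $t\ge1$,*
$$\mathbb E\|\theta_t-\hat\theta\|^2\lesssim t^{-d_o},\tag{6}$$
$$\mathbb E\|\theta_t-\hat\theta\|^4\lesssim t^{-2d_o}.\tag{7}$$
*Every inner loop satisfies*
$$\mathbb E\big[\|\bar g_t-H_t^{-1}g_t^0\|^2\,\big|\,\theta_t,g_t^0\big]\lesssim L^{-1}\|g_t^0\|^2,\tag{8}$$
$$\mathbb E\big[\|g_t^{j+1}-H_t^{-1}g_t^0\|^4\,\big|\,\theta_t,g_t^0\big]\lesssim(j+1)^{-2d_i}\|g_t^0\|^4.\tag{9}$$
*The covariance estimate satisfies*
$$\mathbb E\Big\|H^{-1}GH^{-1}-\frac{S_o}T\sum_{t=1}^T\frac{\bar g_t\bar g_t^\top}{\rho_t^2}\Big\|\lesssim T^{-d_o/2}+L^{-1/2}.\tag{10}$$

The implied constants depend only on $\alpha,\beta,h,K,S_o,\rho_0,\tau_0,d_o,d_i$, on $\|\theta_0-\hat\theta\|$, and on $\sigma=\max_i\|\nabla f_i(\hat\theta)\|$. In particular, they do not depend on $t,j,T,L$ or $\delta_0$.

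The statement differs from the printed one in three places, and in each place the printed version fails.

*The normalization in (8).* The printed bound has $\bar g_t/\rho_t$ in place of $\bar g_t$. This is a misprint: for $f_i=\frac12\|\theta-X_i\|^2$ we have $\bar g_t=H_t^{-1}g_t^0=g_t^0$ for every $L$. The original proof ends with the form given here. We also display the conditioning on $g_t^0$, which is implicit there.

*Condition (T1).* The original proof assumes more, including $\tau_0\sup_\theta\|\nabla^2f(\theta)\|\le0.476$. Some condition is needed: $f_i=\frac32\theta^2$ and $\tau_0=L=1$ give $\theta_{t+1}=(1+3\rho_t)\theta_t$.

*Condition (T2).* The original proof takes $\delta_t^j$ small without reference to $\|g_t^j\|$. It relies on [LKLC18, Lemma 2], which bounds the finite-difference error by $h\delta\|g\|$, whereas Taylor's theorem gives order $h\delta\|g\|^2$. Appendix C shows that all five bounds can fail if (T2) is dropped, even for arbitrarily small fixed $\delta_0$.

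The next corollary describes what holds for schedule (5).

**Corollary 1.** *Keep the assumptions of Theorem 1 other than (T2).*

1. *Under (5), the bounds (6)–(10) hold for every $\delta_0\le\delta_*$. The threshold $\delta_*>0$ may depend on $T$ and $L$, but the constants in the bounds do not. For quadratic losses, $\delta_*=\infty$.*
2. *The bounds (6)–(10) hold for all $\delta_0,T,L$ under the capped schedule*
$$\delta_t^j=\min\big\{\delta_0\rho_t^4\tau_j^4,\ \rho_t\tau_j/\|g_t^j\|\big\},$$
*which is still $O(\rho_t^4\tau_j^4)$.*
3. *Under (5) with any $\delta_0$, the bounds (6), (7) and (10) hold with the expectations restricted to an event of probability $1-O(\delta_0^4)$, uniformly in $T$ and $L$.*
4. *Under (5) with any $\delta_0$, the bounds (8) and (9) hold with constants that also depend on an upper bound for $\delta_0\rho_t^3\|g_t^0\|$. If this quantity is bounded by a constant throughout the run, all of (6)–(10) hold.*

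Finally, the same argument sharpens the covariance bound.

**Corollary 2.** *In Theorem 1, the right side of (10) can be replaced by $T^{-d_o/2}+L^{-1}$.*

## 3 Related work

**Approximate Newton inference.** The algorithm and the bounds (6)–(10) are due to [LKLC18]. Their proof, in Appendices F.1 and G of that paper, is the only earlier one we know. We keep two of its ideas: measuring outer progress by $f(\theta_t)-f(\hat\theta)$, and comparing the recorded directions with i.i.d. Newton directions at $\hat\theta$. We use none of its lemmas. Later work on inference with sketched Newton steps [KAN25, WDN26] concerns different algorithms.

**Stochastic approximation.** The individual tools below are classical. The simplification comes from reducing the nested algorithm to them.

Averaging is due to Ruppert [Rup88] and to Polyak and Juditsky [PJ92]. We take the summation by parts in Appendix A.1.2 from the analysis of Bach and Moulines [BM11]. Fourth-moment bounds for plain SGD appear in [CLTZ20], and Lyapunov proofs of higher-moment bounds appear in [JKNW18]. The closest result to Lemma 1 is [GT23, Proposition 3.2], which bounds the squared excess risk of preconditioned SGD with unbiased gradients. Lemma 1 allows a bias and requires only the conditional *mean* of the step to have preconditioned form. This is what lets it cover both loops. Its last step is a recursion of the type studied by Chung [Chu54].

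**Hessian-free methods.** The mean of a stochastic linear solver is a polynomial in the Hessian, a fact that also underlies [ABH17]. Scaling a finite-difference step by the length of the direction is standard in Newton–Krylov methods [KK04].

## Appendix A. Proofs

### A.1 Proof of Theorem 1

We apply Lemma 1 (Appendix B) once to each loop.

For the inner loop, fix $t$ and condition on the run up to and including $g_t^0$. Let $\mathbb E_j$ condition also on the first $j$ inner batches. By the fundamental theorem of calculus, (2) reads
$$g_t^{j+1}=g_t^j-\tau_j(A_jg_t^j-g_t^0),\qquad A_j=\frac1{S_i}\sum_{k\in I_i}\int_0^1\nabla^2f_k(\theta_t+s\delta_t^jg_t^j)\,ds.\tag{11}$$
Applying $\mathbb E_j$ replaces the batch average by $f$. So the assumptions and (T2) give
$$\|A_j\|\le\beta,\qquad\|\mathbb E_jA_j-H_t\|\le h\delta_t^j\|g_t^j\|\le K\rho_t\tau_j.\tag{12}$$
Nothing else about finite differences will be used.

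If $g_t^0=0$, all inner iterates vanish. Otherwise put
$$g^j=g_t^j/\|g_t^0\|,\qquad e_j=g^j-H_t^{-1}g^0.$$
The $g^j$ obey (11) with the same matrices $A_j$, and $\|g^0\|=1$.

#### A.1.1 Proof of (9)

Let $F(g)=\frac12g^\top H_tg-\langle g^0,g\rangle$, whose minimizer is $H_t^{-1}g^0$, and let $u_j=A_jg^j-g^0$. Since $\|g^j\|\le\|e_j\|+1/\alpha$, (12) gives
$$\|u_j\|\lesssim1+\|e_j\|,\qquad\|\mathbb E_ju_j-\nabla F(g^j)\|\lesssim\tau_j(1+\|e_j\|).$$
Also $\|e_0\|\le1+1/\alpha$. Lemma 1 with $P_j=I$ yields $\mathbb E\|e_j\|^4\lesssim\tau_j^2$, which is (9). In particular, $\mathbb E\|g^j\|^4\lesssim1$.

#### A.1.2 Proof of (8)

Write (11) as
$$e_{j+1}=(I-\tau_jH_t)e_j-\tau_j(\xi_j+r_j),\tag{13}$$
where $\xi_j=(A_j-\mathbb E_jA_j)g^j$ and $r_j=(\mathbb E_jA_j-H_t)g^j$. The $\xi_j$ are martingale differences. By (12),
$$\mathbb E\|\xi_j\|^2\lesssim1,\qquad\mathbb E\|r_j\|^2\lesssim\rho_t^2\tau_j^2.$$
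Solve (13) for $H_te_j$ and sum by parts:
$$H_t\sum_{j=0}^{L-1}e_j=\frac{e_0}{\tau_0}-\frac{e_L}{\tau_L}+\sum_{j=1}^L\Big(\frac1{\tau_j}-\frac1{\tau_{j-1}}\Big)e_j-\sum_{j=0}^{L-1}\xi_j-\sum_{j=0}^{L-1}r_j.$$
We have $\mathbb E\|e_j\|^2\lesssim\tau_j$ and $\tau_j^{-1}-\tau_{j-1}^{-1}\lesssim j^{d_i-1}$. So the root mean squares of the five terms are at most constant multiples of
$$1,\qquad L^{d_i/2},\qquad L^{d_i/2},\qquad L^{1/2},\qquad L^{1-d_i}.$$
Each is $O(\sqrt L)$. Multiplying by $H_t^{-1}$, adding $e_L$ and dividing by $L+1$ gives (8).

#### A.1.3 Proof of (6) and (7)

We first compute the mean output of the inner loop. Let $\Pi_{a,b}=\prod_{a\le l<b}(I-\tau_lH_t)$. Every factor has norm at most $1+\tau_0\beta$, and all but boundedly many have norm at most $1-\alpha\tau_l$. Hence
$$\|\Pi_{a,b}\|\lesssim\exp\Big(-\alpha\sum_{a\le l<b}\tau_l\Big).\tag{14}$$
Taking expectations in (13), and using $\sum_l\tau_l^2<\infty$, we get
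$$\|\mathbb Ee_j-\Pi_{0,j}e_0\|=\Big\|\sum_{l<j}\tau_l\Pi_{l+1,j}\,\mathbb Er_l\Big\|\lesssim\rho_t.\tag{15}$$
Since $e_0=(I-H_t^{-1})g^0$, the case $j=L$ says that
$$\|\mathbb Eg_t^L-P_tg_t^0\|\lesssim\rho_t\|g_t^0\|,\qquad P_t=\Pi_{0,L}+(I-\Pi_{0,L})H_t^{-1}.\tag{16}$$

The symmetric matrix $P_t$ depends on $\theta_t$ but not on the batch $I_o$. Its eigenvalues are $\pi+(1-\pi)/\lambda$, where $\lambda\in[\alpha,\beta]$ is an eigenvalue of $H_t$ and $\pi=\prod_{l<L}(1-\tau_l\lambda)$. In the first case of (T1) we have $\pi\in[0,1]$, so these eigenvalues are at least $\min\{1,1/\beta\}$. In the second case, (14) makes $|\pi|$ so small that they are at least $1/(2\beta)$.

Now let $\mathbb E_t$ condition only on the run up to $\theta_t$. Write $\theta_{t+1}=\theta_t-\rho_tu_t$ with $u_t=-g_t^L/\rho_t$, and put $m_t=1+\|\theta_t-\hat\theta\|$. By (1),
$$\mathbb E_tg_t^0=-\rho_t\nabla f(\theta_t),\qquad\|g_t^0\|\le\rho_t(\sigma+\beta\|\theta_t-\hat\theta\|)\lesssim\rho_tm_t.\tag{17}$$
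Therefore (9) and (16) give
$$\mathbb E_t\|u_t\|^4\lesssim m_t^4,\qquad\|\mathbb E_tu_t-P_t\nabla f(\theta_t)\|\lesssim\rho_tm_t.$$
Lemma 1 with $F=f$ proves (7), and (6) follows by Cauchy–Schwarz.

#### A.1.4 Proof of (10)

With $I_o$ the batch of outer step $t$, define
$$Y_t=\frac{\sqrt{S_o}}{\rho_t}\bar g_t,\qquad Z_t=-\frac1{\sqrt{S_o}}\sum_{i\in I_o}H^{-1}\nabla f_i(\hat\theta),\qquad\Delta_t=Y_t-Z_t.$$
The $Z_t$ are bounded and i.i.d. Since $\nabla f(\hat\theta)=0$, we have $\mathbb EZ_tZ_t^\top=H^{-1}GH^{-1}$. Variances add in the Frobenius norm, which dominates the operator norm, so
$$\mathbb E\Big\|\frac1T\sum_{t=1}^TZ_tZ_t^\top-H^{-1}GH^{-1}\Big\|\le\Big(\frac{\mathbb E\|Z_1\|^4}T\Big)^{1/2}\lesssim T^{-1/2}.\tag{18}$$
Next, the identity $H_t^{-1}-H^{-1}=H_t^{-1}(H-H_t)H^{-1}$ gives
$$\|H_t^{-1}\nabla f_i(\theta_t)-H^{-1}\nabla f_i(\hat\theta)\|\le\Big(\frac\beta\alpha+\frac{h\sigma}{\alpha^2}\Big)\|\theta_t-\hat\theta\|.$$
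Consequently
$$\Delta_t=\frac{\sqrt{S_o}}{\rho_t}\big(\bar g_t-H_t^{-1}g_t^0\big)+O(\|\theta_t-\hat\theta\|).\tag{19}$$
By (8), (17) and (6), $\mathbb E\|\Delta_t\|^2\lesssim L^{-1}+t^{-d_o}$. Thus
$$Y_tY_t^\top-Z_tZ_t^\top=Z_t\Delta_t^\top+\Delta_tZ_t^\top+\Delta_t\Delta_t^\top\tag{20}$$
has expected norm $O(L^{-1/2}+t^{-d_o/2})$. Averaging over $t$ and adding (18) proves (10). ∎

### A.2 Proof of Corollary 1

*Part 1.* The bound $\|A_j\|\le\beta$ holds for every choice of $\delta_t^j$. By (11), (17) and induction over the finitely many steps, all $\|g_t^j\|$ are at most some number $M$ that depends on neither $\delta_0$ nor the batches. So (T2) holds with $K=1$ whenever $h\delta_0\rho_0^3\tau_0^3M\le1$. For quadratic losses, $h=0$.

*Part 2.* The capped schedule satisfies (T2) with $K=h$.

*Part 3.* Run the capped and uncapped schedules on the same batches. The two runs agree unless the cap becomes active. In the capped run, $\mathbb E\|g_t^j\|^4\lesssim1$ by (9), (17) and (7). By Markov's inequality, the probability that the cap is ever active is at most
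$$\sum_{t,j}\mathbb P\big(\delta_0\rho_t^3\tau_j^3\|g_t^j\|>1\big)\lesssim\delta_0^4\sum_{t,j}\rho_t^{12}\tau_j^{12}\lesssim\delta_0^4.$$
Now apply Part 2.

*Part 4.* Convexity of the $f_i$ gives $A_j\succeq0$, so $\|I-\tau_jA_j\|\le\max\{1,\tau_j\beta\}$. This bound equals $1$ for all but boundedly many $j$. Hence (11) gives
$$\|g_t^j\|\lesssim\Big(1+\sum_{l<j}\tau_l\Big)\|g_t^0\|\lesssim\|g_t^0\|/\tau_j.$$
So (T2) holds within loop $t$ with $K\lesssim\delta_0\rho_t^3\|g_t^0\|$. The proofs of (8) and (9) use (T2) only within that loop. ∎

### A.3 Proof of Corollary 2

Let $B_t$ be the conditional mean of $\Delta_t$ given the run up to and including the outer batch of step $t$. By (14), $\sum_j\|\Pi_{0,j}\|\lesssim1$. Averaging (15) over $j$ therefore shows that the conditional mean of $\bar g_t-H_t^{-1}g_t^0$ has norm $O((L^{-1}+\rho_t)\|g_t^0\|)$. By (19), (17) and (6),
$$\mathbb E\|B_t\|\lesssim L^{-1}+t^{-d_o/2}.$$
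The matrices $Z_t(\Delta_t-B_t)^\top$ are martingale differences with bounded second moments in the Frobenius norm. So their average has expected norm $O(T^{-1/2})$. Substitute these two bounds and $\mathbb E\|\Delta_t\|^2\lesssim L^{-1}+t^{-d_o}$ into the average of (20), and add (18). ∎

## Appendix B. Technical lemma

**Lemma 1.** *Let $F$ satisfy $\alpha I\preceq\nabla^2F\preceq\beta I$, with minimizer $x^\star$. Let $\gamma_k=\gamma_0(k+1)^{-d}$ with $0<d<1$. Let $x_{k+1}=x_k-\gamma_ku_k$ be an adapted process with $x_0$ fixed, and put $m_k=1+\|x_k-x^\star\|$. Suppose that, for constants $b,c>0$ and matrices $P_k\succeq cI$ determined at time $k$,*
$$\mathbb E_k\|u_k\|^4\le b\,m_k^4,\qquad\|\mathbb E_ku_k-P_k\nabla F(x_k)\|\le b\,\gamma_km_k.$$
*Then $\mathbb E\|x_k-x^\star\|^4\le C\gamma_k^2$, where $C$ depends only on $\alpha,\beta,b,c,\gamma_0,d$ and an upper bound for $m_0$.*

*Proof.* The value of $C$ may change from line to line. Let $V_k=F(x_k)-F(x^\star)$, which is comparable to both $\|x_k-x^\star\|^2$ and $\|\nabla F(x_k)\|^2$. By smoothness,
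$$0\le V_{k+1}\le V_k+D_k,\qquad D_k=-\gamma_k\langle\nabla F(x_k),u_k\rangle+\tfrac\beta2\gamma_k^2\|u_k\|^2.$$
Put $a=c\alpha$. The hypotheses and $\|\nabla F(x_k)\|^2\ge2\alpha V_k$ give
$$\mathbb E_kD_k\le-2a\gamma_kV_k+C\gamma_k^2(1+V_k),$$
$$\mathbb E_kD_k^2\le C\gamma_k^2V_k(1+V_k)+C\gamma_k^4(1+V_k)^2.$$
Square the bound on $V_{k+1}$, and then use $C\gamma_k^2V_k\le a\gamma_kV_k^2+C^2\gamma_k^3/(4a)$:
$$\begin{aligned}\mathbb E_kV_{k+1}^2&\le(1-4a\gamma_k+C\gamma_k^2)V_k^2+C\gamma_k^2V_k+C\gamma_k^4\\&\le(1-3a\gamma_k+C\gamma_k^2)V_k^2+C\gamma_k^3.\end{aligned}\tag{21}$$
Let $w_k=\mathbb EV_k^2/\gamma_k^2$. Since $d<1$, we have $\gamma_k^2/\gamma_{k+1}^2=1+o(\gamma_k)$. So for all $k$ beyond a constant $k_0$,
$$w_{k+1}\le(1-a\gamma_k)w_k+C\gamma_k\le\max\{w_k,\,C/a\}.$$
The terms $w_0,\dots,w_{k_0}$ are bounded by (21), so the whole sequence is bounded. ∎

## Appendix C. Failure of the bounds without (T2)

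This appendix justifies the presence of (T2). It is not used in the proofs above. Both examples use schedule (5), and their losses satisfy all the assumptions of Theorem 1. We write $v(i)$ for the $i$th coordinate of $v$.

### C.1 Failure of (8) and (9)

**Proposition 1.** *There is a problem on which, for $S_o=S_i=1$ and every choice of $\rho_0,\tau_0,\delta_0,d_o,d_i$, neither (8) nor (9) holds with a deterministic constant independent of $L$.*

*Proof.* On $\mathbb R^2$, take
$$f_1=0,\qquad f_2=\tfrac12(x^2+y^2)-\cos y,\qquad f_3=\tfrac12(x+y)^2,\qquad f_4=\tfrac12(x-y)^2.$$
Then $f=\frac38(x^2+y^2)-\frac14\cos y$. Start at $(x_0,0)$ with any $x_0\ne0$. Fix $t$ with $(1-d_i)t>4d_i$, and let $L\to\infty$.

With positive probability, the first $t$ loops draw only outer index 2 and inner index 1. In that case $\theta_t=(x_t,0)$, where
$$|x_t|=|x_0|\prod_{s<t}\Big|1-\rho_s\Big(1+\sum_{j<L}\tau_j\Big)\Big|\asymp L^{(1-d_i)t}.$$
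Condition on this history and on the next outer index being 3, so that $g_t^0=-\rho_tx_t(1,1)$. By (2), the ratios $\mu_j=\mathbb Eg_t^j(2)/g_t^0(2)$ satisfy $\mu_0=1$ and
$$\mu_{j+1}=\mu_j-\tau_j\big(\tfrac34\mu_j-1+\eta_j\big),\qquad|\eta_j|\le\frac1{4\delta_t^j\rho_t|x_t|}=O\big(L^{4d_i-(1-d_i)t}\big).$$
Thus $\mu_j=\frac43-\frac13\prod_{l<j}(1-\frac34\tau_l)+o(1)$, uniformly in $j\le L$. Both $\mu_L$ and the average of the $\mu_j$ tend to $\frac43$.

However, $H_t=\operatorname{diag}(\frac34,1)$, so the corresponding ratio for $H_t^{-1}g_t^0$ is $1$. By Jensen's inequality, the left side of (8) is at least $(\frac1{18}-o(1))\|g_t^0\|^2$. The left side of (9), at $j=L-1$, is at least $(\frac1{18}-o(1))^2\|g_t^0\|^4$. ∎

### C.2 Failure of (6), (7) and (10)

**Proposition 2.** *Fix $d_o,d_i$ and $\tau_0\le\frac12$. Take $p$ large enough, and then $\rho_0$ small enough. There are constants $\alpha,\beta,h$ such that, for every $\delta_0\in(0,1]$, some problem with these constants and with $\hat\theta=0$, $\sigma=0$ has the following property. The run from $\theta_0=\mathbf 1=(1,\dots,1)$ with $S_o=L=1$ and $S_i=n$ satisfies (T1), but the left sides of (6), (7) and (10) tend to infinity.*

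*Proof.* In this proof, the constants in $O(\cdot)$ are absolute. Choose $\rho_0$ so that $p^3\sum_t\rho_t^2\le\frac12$. For $1\le i\le p$, let
$$f_i(\theta)=\tfrac14\|\theta\|^2+\tfrac p4\theta(i)^2+\psi(\theta).$$
Each loss may be listed twice to make $n>p$. We will construct a smooth $\psi$ that vanishes near $0$ and has $\|\nabla^2\psi\|\le\frac12$. Then each $f_i$ is convex, $f=\frac12\|\theta\|^2+\psi$, $\alpha=\frac12$, $\beta=1+\frac p2$, and (T1) holds.

Write $\delta=\delta_t^0$, and let $\mathbf e_i$ be the $i$th basis vector. At a point $\theta$ with $\nabla\psi(\theta)=0$, outer index $i$ produces
$$g_t^0=v:=-\tfrac{\rho_t}2\big(\theta+p\,\theta(i)\mathbf e_i\big),\qquad g_t^1=v-\tau_0\nabla\psi(\theta+\delta v)/\delta.\tag{22}$$
We use $\psi$ to steer these steps along a diverging path.

*The target path.* Let $R_t=\prod_{s<t}(1+\rho_s)$, which grows faster than every power of $t$. Let $\ell_t$ be the power of two in $(\rho_t^2/2,\rho_t^2]$, and let $s_t=\ell_t\lfloor\rho_t/(2\ell_t)\rfloor$. With $i_t$ the outer indices, define the martingale
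$$x_0=\mathbf 1,\qquad x_{t+1}=x_t+s_t(\mathbf 1-p\,\mathbf e_{i_t}).$$
It satisfies $\mathbb E\|x_t-\mathbf 1\|^2\le p^2\sum_s\rho_s^2$. Let $\mathcal E$ be the event that, for every $t$, the point $x_t$ lies in the finite set
$$U_t=\{x\in\ell_t\mathbb Z^p:\ \langle x,\mathbf 1\rangle=p,\ \|x-\mathbf 1\|\le p^{-1/2}\}.$$
The lattice and hyperplane constraints always hold, so Doob's maximal inequality gives $\mathbb P(\mathcal E)\ge\frac12$.

We want $\theta_t=R_tx_t$. From $\theta=R_tx$ with $x\in U_t$ and index $i$, this requires the step
$$q=\rho_tR_tx+R_{t+1}s_t(\mathbf 1-p\,\mathbf e_i).$$
Put $a_t=p\rho_tR_t/2$. Both $q$ and $v$ have the form $a_t(-\mathbf e_i+O(p^{-1/2}))$. So $w=(v-q)/\tau_0$ satisfies $\|w\|\le\varepsilon\|v\|$, where $\varepsilon=O(\tau_0^{-1}p^{-1/2})$. By (22), the algorithm takes the step $q$ provided that
$$\nabla\psi(\theta)=0,\qquad\nabla\psi(\theta+\delta v)=\delta w.\tag{23}$$

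*Disjoint cells.* Around each point $R_tx$ with $x\in U_t$, take the ball of radius $r_t=\ell_tR_t/10$, and call it a cell. Centers with the same $t$ are at least $10r_t$ apart. Centers with times $t<t'$ lie in parallel hyperplanes at distance $\sqrt p\,(R_{t'}-R_t)\ge10\max\{r_t,r_{t'}\}$. So the cells are disjoint. They are also locally finite and avoid $0$.

The number $r_*=\inf_tr_t$ is positive and does not depend on $\delta_0$. Moreover, $\delta a_t/r_t\le10p\rho_t^3\le\frac14$.

*Construction of $\psi$.* Choose $t_0$ such that $\delta_t^0a_t\ge1$ for all $t\ge t_0$. Fix values of $i_0,\dots,i_{t_0-1}$ that occur together with $\mathcal E$ with positive probability, and call the joint event $\mathcal E'$. Let $\chi(z)$ be a fixed smooth function of $\|z\|^2$, equal to $1$ for $\|z\|\le\frac12$ and to $0$ for $\|z\|\ge1$.

- For $t<t_0$, only one center $\theta$ and one index $i$ occur on $\mathcal E'$. Take a symmetric matrix $M$ with $Mv=w$ and $\|M\|\le\varepsilon$; a multiple of a reflection will do. On that cell, set $\psi(\theta+z)=\frac12\chi(z/r_t)\,z^\top Mz$.
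- For $t\ge t_0$, treat every center $\theta$ and every index $i$. Put $b_t=\delta a_t/2\ge\frac12$. For large $p$, the $p$ balls of radius $b_t$ around the points $\theta+\delta v$ are disjoint, lie in the cell, and miss $\theta$. On each of them, set $\psi(\theta+\delta v+z)=\chi(z/b_t)\,\delta\langle w,z\rangle$.

Set $\psi=0$ elsewhere. In both cases (23) holds. The second derivative of $\psi$ has norm $O(\varepsilon)$, which is at most $\frac12$ for large $p$. The third derivative has norm $O(\varepsilon/\min\{r_*,\frac12\})$, so $h$ does not depend on $\delta_0$.

On $\mathcal E'$, induction gives $\theta_t=R_tx_t$ for all $t$. Hence $\|\theta_t\|\ge R_t$ and $\|\bar g_t\|/\rho_t=\|v+q\|/(2\rho_t)\ge R_t$. Since $G=0$, the left sides of (6), (7) and (10) are at least $\mathbb P(\mathcal E')$ times $R_t^2$, $R_t^4$ and $R_T^2/T$, respectively. All three tend to infinity. ∎
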